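# A SHORT PROOF OF THE LOCAL ERROR BOUND FOR PENALIZED AND PERTURBED DECOMPOSABLE NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonlinear program with many linear variables can be decomposed smoothly once a quadratic penalty and a quadratic perturbation are introduced. Wakahara, Fukushima and Ibaraki studied the resulting error near a solution satisfying second-order sufficiency, linear independence and strict complementarity. Their result states that, for a small perturbation and a large penalty, the approximate Kuhn-Tucker solution is continuously differentiable in the parameters, inherits these three conditions, and obeys a linear error bound. We give a short self-contained proof with the same assumptions and the same constant. It rests on one classical positive definite matrix. With this matrix, the nonsingularity of the Kuhn-Tucker Jacobian is read off from its determinant, and the second-order condition for the approximate problem reduces to one inequality.

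## 1. Introduction

Many optimization models are linear in most of their variables. With nonlinear variables $\mathbf{x}\in R^n$ and linear variables $\mathbf{y}\in R^N$, such a model reads

$$
\begin{array}{ll}
\text{minimize}_{\mathbf{x},\mathbf{y}} & f(\mathbf{x})+\mathbf{c}^T\mathbf{y}\\
\text{subject to} & \mathbf{g}(\mathbf{x})+\mathbf{A}^T\mathbf{y}\le\mathbf{b},\quad \mathbf{h}(\mathbf{x})\le\mathbf{0},
\end{array}\tag{1.1}
$$

where $f:R^n\to R$, $\mathbf{g}:R^n\to R^\ell$ and $\mathbf{h}:R^n\to R^m$ are of class $C^2$, and $\mathbf{A}$ is an $N\times\ell$ matrix. No convexity is assumed. Wakahara, Fukushima and Ibaraki [8] approximate (1.1) by

$$
\begin{array}{ll}
\text{minimize}_{\mathbf{x},\mathbf{y},\mathbf{z}} & f(\mathbf{x})+\mathbf{c}^T\mathbf{y}+\dfrac{\varepsilon}{2}\|\mathbf{y}\|^2+\dfrac{M}{2}\|\mathbf{z}\|^2\\
\text{subject to} & \mathbf{g}(\mathbf{x})+\mathbf{A}^T\mathbf{y}-\mathbf{z}\le\mathbf{b},\quad \mathbf{h}(\mathbf{x})\le\mathbf{0},
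\end{array}\tag{1.2}
$$

with $\varepsilon,M>0$. Minimizing over $(\mathbf{y},\mathbf{z})$ then leaves a differentiable problem in $\mathbf{x}$ alone.

Their main result [8, Theorems 3.1 and 3.2] concerns a solution of (1.1) satisfying second-order sufficiency, linear independence and strict complementarity. For small $\lambda=(\varepsilon,1/M)$, this solution extends to a $C^1$ family of Kuhn-Tucker solutions of (1.2) with the same three properties. The error is at most a specified multiple of $\|\lambda\|$.

The proof in [8] follows the sensitivity analysis of Fiacco [3] and applies the implicit function theorem to the Kuhn-Tucker equations. This approach calls for two separate arguments from the second-order condition.

- The Jacobian must be nonsingular. In [8], a null vector is split into five blocks, which are shown to vanish in turn. The shortest variant known to us discards the inactive constraints and quotes the corresponding fact about saddle point matrices (see, e.g., [6, Section 3.1]).
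- The second-order condition must pass to (1.2). In [8], this is attributed to continuity, without details. An argument is needed, because the critical subspace moves with $\lambda$ while the Hessian is unbounded as $M\to+\infty$. The general sensitivity theorem does not apply to (1.2) as written, since the objective function is undefined at $1/M=0$.

Our aim is to replace both arguments by a single observation: the augmented Hessian $\mathbf{P}=\mathbf{H}+\rho\mathbf{B}\mathbf{B}^T$ is positive definite for some fixed $\rho$. Here $\mathbf{H}$ is the Hessian of the Lagrangian and $\mathbf{B}$ contains the active constraint gradients, both with respect to $(\mathbf{x},\mathbf{y})$ only. Elementary row operations then factor the Jacobian determinant into nonzero terms. Since $\mathbf{P}$ does not contain $M$, it remains positive definite by continuity, and the second-order condition follows in one line when $M>\rho$. No analysis of null vectors or of limits of critical directions is needed. The only theorem of analysis quoted beyond elementary compactness is the implicit function theorem, which we use as [8] does.

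The tools themselves are known. Lemma 3.1 below is due to Finsler [4] and Debreu [2], and we include its proof. The augmented Hessian and the use of $1/M$ as a parameter both occur in the theory of multiplier methods; see Bertsekas [1, Chapter 2]. Golub and Greif [5] use the same augmentation to solve saddle point systems. Subotić, Hauswirth and Dörfler [7, Proposition 4] invert the Kuhn-Tucker Jacobian through a Schur complement, assuming that $\mathbf{H}$ itself is positive definite. That assumption fails for (1.1) whenever linear variables are present. What we contribute is the shorter complete proof obtained by combining these devices.

Section 2 fixes the notation and assumptions, Section 3 contains the proof, and Section 4 closes the paper.

## 2. Formulation and Assumptions

We use the Euclidean norm and the matrix norm it induces. Gradients are columns, so that $\nabla\mathbf{g}$ is an $n\times\ell$ matrix. Put $\delta=1/M$, $\lambda=(\varepsilon,\delta)$ and $\mathbf{X}=(\mathbf{x},\mathbf{y},\mathbf{z},\mathbf{u},\mathbf{v})$, where $\mathbf{u}\in R^\ell$ and $\mathbf{v}\in R^m$ are Lagrange multipliers. We collect the constraints and multipliers of (1.2) as

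$$
\boldsymbol{\gamma}=\begin{pmatrix}\mathbf{g}(\mathbf{x})+\mathbf{A}^T\mathbf{y}-\mathbf{z}-\mathbf{b}\\ \mathbf{h}(\mathbf{x})\end{pmatrix},
\qquad
\boldsymbol{\mu}=\begin{pmatrix}\mathbf{u}\\ \mathbf{v}\end{pmatrix}.
$$

In this notation, the $C^1$ mapping introduced in [8] is

$$
\mathbf{\Phi}(\mathbf{X},\lambda)=\begin{pmatrix}
\nabla f(\mathbf{x})+\nabla\mathbf{g}(\mathbf{x})\mathbf{u}+\nabla\mathbf{h}(\mathbf{x})\mathbf{v}\\
\mathbf{c}+\varepsilon\mathbf{y}+\mathbf{A}\mathbf{u}\\
\mathbf{z}-\delta\mathbf{u}\\
\mathrm{diag}(\mu_k)\,\boldsymbol{\gamma}
\end{pmatrix}.
$$

For $\delta>0$, the Kuhn-Tucker conditions of (1.2) are equivalent to

$$
\mathbf{\Phi}(\mathbf{X},\lambda)=\mathbf{0},\qquad \boldsymbol{\mu}\ge\mathbf{0},\qquad \boldsymbol{\gamma}\le\mathbf{0}.\tag{2.1}
$$

For $\lambda=\mathbf{0}$, system (2.1) consists of $\mathbf{z}=\mathbf{0}$ and the Kuhn-Tucker conditions of (1.1).

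Fix a solution $\bar{\mathbf{X}}=(\bar{\mathbf{x}},\bar{\mathbf{y}},\mathbf{0},\bar{\mathbf{u}},\bar{\mathbf{v}})$ of (2.1) for $\lambda=\mathbf{0}$. A bar will always indicate evaluation at $(\bar{\mathbf{X}},\mathbf{0})$. Let $K=\{k\mid\bar\gamma_k=0\}$ be the active set, so that $\bar\gamma_k<0$ and $\bar\mu_k=0$ for $k\notin K$. Define

$$
\mathbf{B}=\big[\nabla_{(\mathbf{x},\mathbf{y})}\gamma_k\big]_{k\in K},
\qquad
\mathbf{H}=\begin{pmatrix}
\nabla^2f(\mathbf{x})+\sum_i u_i\nabla^2g_i(\mathbf{x})+\sum_j v_j\nabla^2h_j(\mathbf{x}) & \mathbf{0}\\
\mathbf{0} & \varepsilon\mathbf{I}
\end{pmatrix},
$$

where $\mathbf{I}$ is the identity matrix of order $N$. Both matrices are continuous functions of $(\mathbf{X},\lambda)$. The assumptions of [8] now take the following form.

**(a) Second-order sufficiency:** $\mathbf{d}^T\bar{\mathbf{H}}\mathbf{d}>0$ for every nonzero $\mathbf{d}\in R^{n+N}$ such that $(\bar{\mathbf{B}}^T\mathbf{d})_k\le0$ for all $k\in K$, with equality whenever $\bar\mu_k>0$.

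**(b) Linear independence:** $\bar{\mathbf{B}}$ has full column rank.

**(c) Strict complementarity:** $\bar\mu_k>0$ for all $k\in K$.

The set $K$ may be empty, and empty products and determinants equal $1$. We write the two partial Jacobians of $\mathbf{\Phi}$ as

$$
\mathbf{D}=\nabla_{\mathbf{X}}\mathbf{\Phi}(\bar{\mathbf{X}},\mathbf{0})^T,\qquad
\mathbf{E}=\nabla_{\lambda}\mathbf{\Phi}(\bar{\mathbf{X}},\mathbf{0})^T.
$$

The implicit function theorem is used in its usual form. If $\mathbf{\Phi}$ is $C^1$, $\mathbf{\Phi}(\bar{\mathbf{X}},\mathbf{0})=\mathbf{0}$ and $\det\mathbf{D}\ne0$, then there is a $C^1$ function $\mathbf{X}(\cdot)$ on a neighborhood of $\lambda=\mathbf{0}$ with

$$
\mathbf{X}(\mathbf{0})=\bar{\mathbf{X}},\qquad
\mathbf{\Phi}(\mathbf{X}(\lambda),\lambda)=\mathbf{0},\qquad
\frac{\partial\mathbf{X}}{\partial\lambda}(\mathbf{0})=-\mathbf{D}^{-1}\mathbf{E}.\tag{2.2}
$$

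## 3. Error Bounds

Assumption (a) enters the proof only through the following lemma of Finsler and Debreu.

**Lemma 3.1** *Under* (a), *there is a number $\rho>0$ such that $\bar{\mathbf{H}}+\rho\bar{\mathbf{B}}\bar{\mathbf{B}}^T$ is positive definite.*

**Proof.** The sets

$$
\big\{\mathbf{d}\ \big|\ \|\mathbf{d}\|=1,\ \ \mathbf{d}^T\bar{\mathbf{H}}\mathbf{d}+\rho\|\bar{\mathbf{B}}^T\mathbf{d}\|^2\le0\big\},\qquad\rho=1,2,\ldots,
$$

are compact and nested. A point common to all of them would satisfy $\bar{\mathbf{B}}^T\mathbf{d}=\mathbf{0}$ and $\mathbf{d}^T\bar{\mathbf{H}}\mathbf{d}\le0$, contrary to (a). Hence one of them is empty. □

We fix such a $\rho$ and put $\mathbf{P}=\mathbf{H}+\rho\mathbf{B}\mathbf{B}^T$.

**Lemma 3.2** *Under* (a)–(c),

$$
\det\mathbf{D}=\prod_{k\notin K}\bar\gamma_k\cdot\prod_{k\in K}\bar\mu_k\cdot\det\bar{\mathbf{P}}\cdot\det\big(-\bar{\mathbf{B}}^T\bar{\mathbf{P}}^{-1}\bar{\mathbf{B}}\big)\ne0.\tag{3.1}
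$$

**Proof.** The rows of $\mathbf{D}$ belonging to $z_i-\delta u_i$ and to $\mu_k\gamma_k$, $k\notin K$, vanish off the diagonal, and their diagonal entries are $1$ and $\bar\gamma_k$, respectively. Expand along these rows, and take the factor $\bar\mu_k$ out of the row belonging to $\mu_k\gamma_k$ for each $k\in K$. What remains is

$$
\det\begin{pmatrix}\bar{\mathbf{H}}&\bar{\mathbf{B}}\\ \bar{\mathbf{B}}^T&\mathbf{0}\end{pmatrix}
=\det\begin{pmatrix}\bar{\mathbf{P}}&\bar{\mathbf{B}}\\ \bar{\mathbf{B}}^T&\mathbf{0}\end{pmatrix}
=\det\begin{pmatrix}\bar{\mathbf{P}}&\bar{\mathbf{B}}\\ \mathbf{0}&-\bar{\mathbf{B}}^T\bar{\mathbf{P}}^{-1}\bar{\mathbf{B}}\end{pmatrix}.
$$

Here we added $\rho\bar{\mathbf{B}}$ times the second block row to the first, and then subtracted $\bar{\mathbf{B}}^T\bar{\mathbf{P}}^{-1}$ times the first from the second. The two products in (3.1) are nonzero by the definition of $K$ and (c). The matrix $\bar{\mathbf{P}}$ is positive definite, and by (b) so is $\bar{\mathbf{B}}^T\bar{\mathbf{P}}^{-1}\bar{\mathbf{B}}$. □

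We can now prove the two theorems of [8].

**Theorem 3.1** *Suppose that* (a)–(c) *hold. On some neighborhood $\Omega$ of $\mathbf{0}\in R^2$, system* (2.1) *has a continuously differentiable solution $\mathbf{X}(\lambda)$ with $\mathbf{X}(\mathbf{0})=\bar{\mathbf{X}}$. For every $\lambda\in\Omega$ with $\delta>0$, second-order sufficiency, linear independence and strict complementarity hold at $\mathbf{X}(\lambda)$ for problem* (1.2) *with $M=1/\delta$.*

**Proof.** Lemma 3.2 and the implicit function theorem give $\mathbf{X}(\cdot)$ satisfying (2.2). By continuity, we may choose $\Omega$ so that the following hold at $(\mathbf{X}(\lambda),\lambda)$ for all $\lambda\in\Omega$:

1. $\mu_k>0$ for $k\in K$, and $\gamma_k<0$ for $k\notin K$;
2. $\mathbf{B}$ has full column rank;
3. $\mathbf{P}$ is positive definite, and $\rho\delta<1$.

Since $\mu_k\gamma_k=0$ for every $k$, property 1 gives (2.1) and strict complementarity, with active set $K$. The columns of $\mathbf{B}$ are therefore the $(\mathbf{x},\mathbf{y})$-parts of the active gradients of (1.2), and property 2 gives linear independence.

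Now let $\delta>0$, so that $M>\rho$. The Lagrangian of (1.2) has the Hessian form $\mathbf{d}^T\mathbf{H}\mathbf{d}+M\|\mathbf{r}\|^2$, where $\mathbf{d}$ is a direction in $(\mathbf{x},\mathbf{y})$ and $\mathbf{r}$ is a direction in $\mathbf{z}$. By strict complementarity, $(\mathbf{d},\mathbf{r})$ is a critical direction exactly when

$$
(\mathbf{B}^T\mathbf{d})_k=\begin{cases}r_k,&k\in K,\ k\le\ell,\\ 0,&k\in K,\ k>\ell.\end{cases}\tag{3.2}
$$

In particular, $\|\mathbf{B}^T\mathbf{d}\|\le\|\mathbf{r}\|$. Thus, by property 3, every nonzero critical direction satisfies

$$
\mathbf{d}^T\mathbf{H}\mathbf{d}+M\|\mathbf{r}\|^2\ \ge\ \mathbf{d}^T\mathbf{P}\mathbf{d}+(M-\rho)\|\mathbf{r}\|^2\ >\ 0.\tag{3.3}
$$

This is second-order sufficiency. □

**Theorem 3.2** *Suppose that* (a)–(c) *hold, and let $\mathbf{X}(\cdot)$ be the function of Theorem* 3.1. *Given $\kappa>0$, all $\lambda$ in some neighborhood of $\mathbf{0}$ satisfy*

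$$
\|\mathbf{X}(\lambda)-\bar{\mathbf{X}}\|\le\Big(\big\|[\nabla_{\mathbf{X}}\mathbf{\Phi}(\bar{\mathbf{X}},\mathbf{0})^T]^{-1}\nabla_\lambda\mathbf{\Phi}(\bar{\mathbf{X}},\mathbf{0})^T\big\|+\kappa\Big)\|\lambda\|.\tag{3.4}
$$

**Proof.** This last step is the same as in [8]. By (2.2), we have $\mathbf{X}(\lambda)-\bar{\mathbf{X}}=-\mathbf{D}^{-1}\mathbf{E}\lambda+o(\|\lambda\|)$, and the remainder has norm at most $\kappa\|\lambda\|$ for small $\lambda$. □

The condition $\delta>0$ in the second assertion of Theorem 3.1 is the standing assumption $M>0$ of [8], so nothing has been lost. The sign of $\varepsilon$ plays no role. If $\delta=0$ is interpreted as deleting $\mathbf{z}$ from (1.2), the same proof applies with $\mathbf{r}=\mathbf{0}$.

For $\delta<0$, second-order sufficiency is false near $\lambda=\mathbf{0}$ whenever $\ell\ge1$. To see this, fix a unit vector $\mathbf{r}$. By (b), system (3.2) has a solution $\mathbf{d}$ that stays bounded as $\lambda\to\mathbf{0}$, and hence $\mathbf{d}^T\mathbf{H}\mathbf{d}+1/\delta\to-\infty$.

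## 4. Conclusion

We have reproved the local error analysis of [8] under its original assumptions (a)–(c) and with its original constant. The implicit function theorem is retained, and the simplification lies in the two verifications that surround it. Both follow from the positive definiteness of one matrix, through the factorization (3.1) and the inequality (3.3). The latter also supplies the details of the second-order assertion that [8] leaves to the reader.
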